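\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\T{\mathrm{T}}
\def\v{\varepsilon}
\def\var{\mathrm{var}}
\def\Poi{\mathrm{Poi}}
\def\Im{\mathrm{Im}}
\def\Re{\mathrm{Re}}
\def\Perp{\perp\!\!\!\perp}
\allowdisplaybreaks

\title{\bf The price of exact balance: optimal inference under covariate-adaptive randomization with any number of strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotically exact inference under stratified randomization has required either two units in each arm of each stratum or similarity between neighboring strata. We show that neither is needed, and we determine how accurate inference can be without them. For $n$ units and $K$ strata with arbitrary probabilities, we construct a studentized estimator of the average treatment effect that is asymptotically normal uniformly in $K$. Under stratified block randomization, its distance from normality is at most of order $n^{-1/2}+\min\{K/(n\log^2n),1/\log n\}$. Whenever the second term dominates, no estimator with a standard error of order $n^{-1/2}$ does better. Under simple randomization, or permuted blocks of size four, the rate is $n^{-1/2}$ for every $K$. For a general stratified design we obtain the minimax rate for estimating the variance. It depends on the design through one number, the probability that both units of a two-unit stratum fall in a given arm. For equal-allocation stratified block randomization, outcomes in $[-1,1]$ and $K\ge n\log n$, the minimax error is asymptotically $\pi/(4\log n)$. Thus exact balance permits exact inference with any number of strata, but at an unavoidable logarithmic rate.
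\end{abstract}

\section{Introduction}

Stratification protects a trial against imbalance in site and in prognostic factors. Crossing these variables multiplies the number of strata, so a trial of moderate size can have many strata with one, two or three patients. Stratified block randomization \citep{Zelen}, in the form usually analyzed, keeps the arms of each stratum as close to their target sizes as integers allow. We call this \emph{exact balance}.

For a fixed number of strata, model-free inference is well understood \citep{BCS18,BCS19,MTL,YYS}. \citet{XLM} allowed the number of strata to diverge, provided that each arm of each stratum contains two units with probability tending to one. For trials in which this fails, they proposed discarding or imputing the small strata, and left the theory open. Their conditions and simulations also suggested that better balance makes inference more robust. \citet{TZ} study designs that balance a growing number of features; their central limit theorem needs that number to be $o(\sqrt n)$.

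The obstacle in small strata is classical: one unit in an arm gives no estimate of the variance in that arm. In the finite-population framework, the available variance estimators are conservative \citep{Imai,Fogarty,PM,BHRST25,BHRST26}. In the super-population framework, exact inference is obtained by pooling strata that are close in a covariate space on which the outcome regressions are smooth \citep{BRS,Cyt}. When strata are only labels, such as sites, there is no such space, and recent work again asks for two units per arm \citep{FSP}. Three questions remain. Is exact inference possible with no restriction on the strata? How accurate can it be? Does balance help?

This paper answers them for stratified designs. Write
\begin{equation}\label{eq:rho}
K_*=\min(K,n),\qquad \rho(n,K)=\min\Big\{\frac{K}{n\log^2n},\ \frac1{\log n}\Big\}.
\end{equation}

First, exact inference is always possible. We extend the stratified difference-in-means to empty arms and prove a Berry--Esseen bound that is free of $K$. We then estimate its variance by extrapolating from larger strata to the strata of size two, which works because stratum sizes are random. The studentized estimator is within $C\{n^{-1/2}+\rho(n,K)\}$ of normality (Theorems~\ref{thm:clt} and~\ref{thm:upper}).

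Second, we find the minimax error for estimating the variance under each design. If $\v$ is the probability that both units of a two-unit stratum fall in a given arm, the error has order
\begin{equation}\label{eq:rate}
n^{-1/2}+\min\Big\{\rho(n,K),\ \frac1n\sqrt{K_*/\v}\Big\}
\end{equation}
for all $K$ and $\v$ (Theorem~\ref{thm:minimax}). Under exact balance $\v=0$, and for $K\ge n\log n$ we also find the constant (Theorem~\ref{thm:sharp}).

Third, the logarithmic rate belongs to the design and not to our estimator. Under any exactly balanced design, including one whose assignments are dependent across strata, every estimator with a standard error of order $n^{-1/2}$ has worst-case distance from normality at least $c\rho(n,K)$, once $K\ge C\sqrt n\log^2n$ (Theorem~\ref{thm:lower}). The optimal Berry--Esseen rate is therefore $1/\log^2n$ when $K$ is proportional to $n$, and $1/\log n$ when $K\ge n\log n$. Simple randomization has rate $n^{-1/2}$ throughout. With very many strata, balance and accuracy of inference are in conflict.

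Tensions between balance and inference have been noted for randomization tests \citep{Kallus} and for conservative variance estimators \citep{AKK}. Our extrapolation adapts ideas from the estimation of unseen species \citep{GT,OSW,WY}. Matching Poisson moments to prove lower bounds, and the use of complex analysis for that purpose, come from the same literature \citep{WY,PW}. \citet{ZBHK} use such tools for the treatment effect itself when propensities are unknown. Here propensities are known, the effect is estimable at rate $n^{-1/2}$ for every $K$, and the whole difficulty lies in quantifying its error.

\section{Setup and Assumptions}

\subsection{Setup}
The vectors $W_i=(Y_i(0),Y_i(1),S_i)$, $i=1,\dots,n$, are i.i.d.\ with law $P$. The stratum label $S_i$ takes values in $\{1,\dots,K\}$, with probabilities $p(s)$. Both $K$ and $P$ may depend on $n$ in any way. Unit $i$ receives treatment $A_i\in\{0,1\}$, and we observe $(Y_i,A_i,S_i)$, where $Y_i=Y_i(A_i)$. A superscript $(n)$ collects a variable over all units. The target is $\tau=E\{Y_i(1)-Y_i(0)\}$.

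Let $\mu_a(s)$ and $\sigma_a^2(s)$ be the mean and variance of $Y_i(a)$ given $S_i=s$, and let $\tau(s)=\mu_1(s)-\mu_0(s)$. Stratum $s$ contains $n(s)$ units, of which $n_a(s)$ are in arm $a$. Their sample mean and sample variance are $\hat\mu_a(s)$ and $\hat\sigma_a^2(s)$. We write $P_{s,k}$ and $E_{s,k}$ for probability and expectation given $n(s)=k$. Define
\begin{gather*}
I_a(s)=1\{n_a(s)\ge1\},\qquad I_{aa}(s)=1\{n_a(s)\ge2\},\qquad I_{01}(s)=I_{10}(s)=I_0(s)I_1(s),\\
q_a(s,k)=E_{s,k}I_a(s),\qquad r_{ab}(s,k)=E_{s,k}I_{ab}(s).
\end{gather*}
A term multiplied by a vanishing indicator is zero, even if otherwise undefined. The standard normal distribution function is $\Phi$, and $\Poi(\lambda)$ denotes a Poisson variable. The symbol $\pi$ without a subscript is the number $3.14\ldots$

\subsection{Assumptions}
Fix $M\ge1$. Let $\mathcal P_K$ be the class of laws satisfying the following two assumptions.

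\medskip
(A1) $E\{Y_i^4(a)\mid S_i=s\}\le M$ for all $a$ and $s$.

(A2) $E\{\sigma_0^2(S_i)+\sigma_1^2(S_i)\}\ge1/M$.

\medskip\noindent
The remaining assumptions concern the design. Fix $c_0>0$.

\medskip
(B1) $A^{(n)}\Perp W^{(n)}\mid S^{(n)}$. The law of $A^{(n)}$ given $S^{(n)}$ is known and does not depend on $P$.

(B2) Given $S^{(n)}$, the counts $n_1(s)$ are independent, and the law of $n_1(s)$ depends only on $s$ and $n(s)$.

(B3) There are targets $\pi_1(s)=1-\pi_0(s)\in[c_0,1-c_0]$ such that, for all $a$, $s$ and $k\ge1$,
\[
q_a(s,k)\ge c_0,\qquad E_{s,k}\{n_1(s)-k\pi_1(s)\}^6\le k^3/c_0.
\]

(B4) All strata use the same rule. With $\v=\min_a r_{aa}(s,2)$, we have $r_{ab}(s,k)\ge\v$ for all $a,b$ and all $k\ge2$.

\begin{remark}
Nothing is assumed about $K$, about $p(s)$, or about the relation between different strata. Assumption (B4) serves only to state a matching lower bound for each design. For a common sequential rule, $r_{ab}(s,k)$ is nondecreasing in $k$, so (B4) holds as soon as $r_{01}(s,2)\ge\v$.
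\end{remark}

The constants $c$ and $C$ depend at most on $M$ and $c_0$, unless stated otherwise. By (B3) and Markov's inequality,
\begin{equation}\label{eq:bad}
P_{s,k}\{\min_a n_a(s)<c_0k/2\}\le Ck^{-3}.
\end{equation}
Fix an integer $k_0\ge4/c_0$ such that the right side is at most $1/2$ for $k\ge k_0$. Then $r_{ab}(s,k)\ge1/2$ for $k\ge k_0$.

\section{Examples}
The following designs satisfy (B1)--(B3) when their targets lie in a compact subinterval of $(0,1)$. They satisfy (B4) when the target is common to all strata.

\begin{example}[Simple randomization]
Assignments are independent with probability $\pi_1$. Here $\v=\min(\pi_0^2,\pi_1^2)$.
\end{example}

\begin{example}[Stratified block randomization]\label{ex:sbr}
A random subset of $\lfloor n(s)\pi_1(s)+u_s\rfloor$ units of stratum $s$ is treated, where the $u_s$ are independent and uniform on $(0,1)$. The arm with the smaller target never receives both units of a two-unit stratum, so $\v=0$. For $\pi_1=1/2$, the counts are distributed as under permuted blocks of size two. Random rounding is needed for $q_a(s,1)>0$, since rounding down never treats a singleton. Theorem~\ref{thm:lower} covers both forms of rounding.
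\end{example}

\begin{example}[Permuted blocks and biased coins]
Equal-allocation permuted blocks of size four have $\v=1/6$. The coin of \citet{Efron}, run within strata and favoring the smaller arm with probability $1-2\v\in[1/2,1]$, has parameter $\v$. Its absolute imbalance is stochastically no larger than under simple randomization, so (B3) holds uniformly in $\v$.
\end{example}

\section{Stratified Difference-in-means}
We weight each arm mean by the inverse probability that the arm is nonempty:
\[
\hat\tau=\frac1n\sum_sU(s),\qquad U(s)=n(s)\Big\{\frac{I_1(s)\hat\mu_1(s)}{q_1(s,n(s))}-\frac{I_0(s)\hat\mu_0(s)}{q_0(s,n(s))}\Big\}.
\]
If the design guarantees that no arm is empty, this is the usual stratified difference-in-means. Let $V_n=n\,\var(\hat\tau)$.

\begin{theorem}\label{thm:clt}
Suppose that (A1)--(A2) and (B1)--(B3) hold. Then $E\hat\tau=\tau$ and
\begin{equation}\label{eq:V}
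V_n=\frac1n\sum_sE\big[U(s)^2-n(s)\{n(s)-1\}\tau(s)^2\big]-\tau^2 .
\end{equation}
There is a constant $B=B(M,c_0)\ge1$ such that $B^{-2}\le V_n\le B^2$, and
\[
\sup_x\big|P\{\sqrt n(\hat\tau-\tau)\le x\sqrt{V_n}\}-\Phi(x)\big|\le Cn^{-1/2}.
\]
\end{theorem}

\section{Variance Estimator}

\subsection{Extrapolation to the smallest strata}
The only difficult terms in \eqref{eq:V} are the products $\mu_a(s)\mu_b(s)$ that make up $\tau(s)^2$. When $I_{ab}(s)=1$, they have the unbiased estimators
\[
\hat\mu_{aa}(s)=\hat\mu_a(s)^2-\hat\sigma_a^2(s)/n_a(s),\qquad \hat\mu_{01}(s)=\hat\mu_{10}(s)=\hat\mu_0(s)\hat\mu_1(s).
\]
For a bounded sequence $d$ with $d(0)=d(1)=0$, define
\begin{equation}\label{eq:Vhat}
\hat V=\frac1n\sum_s\Big[U(s)^2-\sum_{a,b\in\{0,1\}}(-1)^{a+b}\big[n(s)\{n(s)-1\}-d(n(s))\big]\frac{I_{ab}(s)\hat\mu_{ab}(s)}{r_{ab}(s,n(s))}\Big]-\hat\tau^2 .
\end{equation}
Let $\hat\sigma^2$ be the point of $[B^{-2},B^2]$ nearest to $\hat V$. With $d=0$ and all $q_a$ and $r_{ab}$ equal to one, $\hat V$ is the estimator of \citet{XLM}, with its correction for degrees of freedom.

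Under exact balance, $r_{aa}(s,2)=0$ for some $a$. This forces $d(2)=2$, so that two-unit strata receive no weight. The resulting bias involves $E\,d(n(s))$, and $n(s)$ is nearly Poisson. We therefore choose the later values of $d$ to make $E\,d(\Poi(\lambda))$ small for every $\lambda$. Put $\ell=\log n/(32k_0^2)$ and
\begin{gather*}
J(\lambda)=e^{-\lambda/(2k_0)}\Big\{\frac{\sin\sqrt{\ell\lambda}}{\sqrt{\ell\lambda}}\Big\}^4,\qquad h(\lambda)=\lambda^2\big[1-\{1-J(\lambda)\}^{k_0}\big],\\
d^*(k)=\frac{\partial^k}{\partial\lambda^k}\{e^\lambda h(\lambda)\}\Big|_{\lambda=0}.
\end{gather*}
Then $E\,d^*(\Poi(\lambda))=h(\lambda)$. Since $h(\lambda)=\lambda^2+O(\lambda^{k_0+2})$, we have $d^*(k)=k(k-1)$ for $k<k_0$. The weights depend on neither $K$ nor $P$.

\begin{theorem}\label{thm:upper}
Suppose that (A1)--(A2) and (B1)--(B3) hold, and let $n\ge3$. Both
\[
\{E(\hat V-V_n)^2\}^{1/2}\qquad\text{and}\qquad\sup_x\big|P\{\sqrt n(\hat\tau-\tau)/\hat\sigma\le x\}-\Phi(x)\big|
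\]
are at most
\begin{enumerate}
\item[(i)] $C\{n^{-1/2}+\rho(n,K)\}$, if $d=d^*$;
\item[(ii)] $C\{n^{-1/2}+n^{-1}\sqrt{K_*/\v}\}$, if $d=0$ and $r_{ab}(s,k)\ge\v>0$ for all $a,b,s$ and $k\ge2$.
\end{enumerate}
\end{theorem}

In particular, with $d=d^*$, the coverage of the Wald interval converges to its nominal level uniformly over $K$ and $\mathcal P_K$.

\begin{remark}
This does not contradict the classical difficulty. In an experiment with a fixed list of pairs, each with one treated unit, $\mu_1(s)^2$ cannot be separated from $\sigma_1^2(s)$. Under i.i.d.\ sampling, however, if many strata happen to have two units, then some strata like them have three or four. Those strata carry the missing information.
\end{remark}

\subsection{The minimax rate for each design}
\begin{theorem}\label{thm:minimax}
Suppose that (B1)--(B4) hold. For all $n\ge C$ and all $K\ge1$,
\[
\inf_{\tilde V}\sup_{P\in\mathcal P_K}E|\tilde V-V_n|
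\]
lies between $c$ and $C$ times the rate \eqref{eq:rate}. The infimum is over all estimators, and $K_*/0=\infty$.
\end{theorem}

\begin{remark}
Under exact balance there are three regimes. The rate is $n^{-1/2}$ up to $K\asymp\sqrt n\log^2n$, it is $K/(n\log^2n)$ up to $K\asymp n\log n$, and it is $1/\log n$ from then on. Any fixed $\v>0$ gives $n^{-1/2}$ for all $K$. Very little imbalance is needed for a polynomial rate: a biased coin with $\v=n^{-1/2}$ gives $n^{-1/4}$ or better.
\end{remark}

\begin{theorem}\label{thm:sharp}
Consider Example~\ref{ex:sbr} with $\pi_1=1/2$, and let $K\ge n\log n$. Over all laws with $|Y_i(a)|\le1$,
\[
\inf_{\tilde V}\sup_PE|\tilde V-V_n|=\frac{\pi+o(1)}{4\log n}\qquad(n\to\infty).
\]
\end{theorem}

\section{The Limit of Inference under Exact Balance}
Theorems~\ref{thm:minimax} and~\ref{thm:sharp} concern the variance of $\hat\tau$. One might hope that a different estimator of $\tau$ could be studentized more accurately. The next theorem rules this out. It does not assume (B2) or (B3), so assignments may be dependent across strata in any way. For statistics $\tilde\tau$ and $\tilde\sigma$, possibly randomized, put
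\[
\Delta_{n,K}(\tilde\tau,\tilde\sigma)=\sup_{P\in\mathcal P_K}\sup_x\big|P\{\sqrt n(\tilde\tau-\tau)/\tilde\sigma\le x\}-\Phi(x)\big|.
\]

\begin{theorem}\label{thm:lower}
Suppose that (B1) holds and that $n_1(s)\le1$ whenever $n(s)=2$. For each $B\ge1$ there are positive constants $c_B$ and $C_B$, depending only on $B$, with the following property. If $n\ge C_B$ and $K\ge C_B\sqrt n\log^2n$, then every pair $(\tilde\tau,\tilde\sigma)$ with $1/B\le\tilde\sigma\le B$ satisfies
\[
\Delta_{n,K}(\tilde\tau,\tilde\sigma)\ge c_B\,\rho(n,K).
\]
The same holds with the arms exchanged.
\end{theorem}

Take $B$ as in Theorem~\ref{thm:clt}. For stratified block randomization with a common target and $K$ in this range, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
\inf_{\tilde\tau,\ 1/B\le\tilde\sigma\le B}\Delta_{n,K}(\tilde\tau,\tilde\sigma)\asymp\min\Big\{\frac{K}{n\log^2n},\ \frac1{\log n}\Big\}.
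\]

\begin{remark}
Some bound on $\tilde\sigma$ is necessary, since an estimator dominated by added normal noise is trivially pivotal. The theorem covers shrinkage, imputation, pooling of strata, and bootstrap or jackknife standard errors. It concerns the normal approximation over all levels, and makes no claim about intervals calibrated at one level only.
\end{remark}

\section{Regression Adjustment}
The variance estimator also yields an adjustment that cannot lose efficiency, whatever the number of strata. Include in $W_i$ a baseline vector $X_i$ of fixed dimension whose coordinates satisfy (A1). Let $\hat\tau(\beta)$, $V_n(\beta)$ and $\hat V(\beta)$ be defined as above, with $d=d^*$, for the outcomes $Y_i(a)-X_i^\T\beta$. Let $\hat\beta$ minimize $\hat V(\beta)$ over a fixed compact convex set $\mathcal B$ containing zero.

\begin{proposition}\label{prop:adj}
Suppose that (A1) and (B1)--(B3) hold, and that (A2) holds for $Y_i(a)-X_i^\T\beta$ for every $\beta\in\mathcal B$. Along any sequence of $K$ and $P$,
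\[
\frac{\sqrt n\{\hat\tau(\hat\beta)-\tau\}}{\hat V(\hat\beta)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \hat V(\hat\beta)=\min_{\beta\in\mathcal B}V_n(\beta)+o_P(1)\le V_n+o_P(1).
\]
\end{proposition}

If $X_i$ contains indicators for a fixed number of clusters of strata, then $\hat\tau(\hat\beta)$ fills each empty arm with a cluster-level value and reweights the other arms to compensate. This gives a valid counterpart to the imputation algorithm of \citet{XLM}.

\section{Conclusion}
Random stratum sizes make asymptotically exact inference possible for any number of strata. Its accuracy is decided by how the design treats strata with two units. If they are always split between the arms, the best attainable rate is logarithmic once the number of strata is of order $n$. If they fall in each arm with probability bounded away from zero, an explicit estimator attains $n^{-1/2}$. This supports blocks of size four, or a biased coin, over exact balance in heavily stratified trials.

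Our results are worst-case and concern large samples. The weights $d^*$ attain the optimal rate but have not been tuned or simulated at practical sample sizes. The upper bounds do not cover minimization, which couples the strata.

\appendix

\section{Proof of Main Results}
We drop the argument $s$ within a stratum when no confusion can arise. A \emph{fair sign} is uniform on $\{-1,1\}$. We use the bound of \citet{BH}: the total variation distance between $\mathrm{Binomial}(n,p)$ and $\Poi(np)$ is at most $p$.

\subsection{Proof of Theorem~\ref{thm:clt}}
Given $(S^{(n)},A^{(n)})$, the outcomes are independent, and $Y_i$ has the law of $Y_i(A_i)$ given $S_i$. Given $S^{(n)}$, the $U(s)$ are therefore independent with means $n(s)\tau(s)$. This gives unbiasedness, and the law of total variance gives \eqref{eq:V}.

Put $\omega_a(s)=n(s)I_a(s)/\{q_an_a(s)\}$ and $\omega_i=\omega_{A_i}(S_i)$. Write $Z=\sqrt n(\hat\tau-\tau)=Z_1+Z_2+Z_3$, where
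\begin{align*}
Z_1&=n^{-1/2}\sum_i\{\tau(S_i)-\tau\},\\
Z_2&=n^{-1/2}\sum_sn(s)\sum_a(2a-1)\mu_a(s)\{I_a(s)/q_a-1\},\\
Z_3&=\sum_i\zeta_i,\qquad \zeta_i=n^{-1/2}(2A_i-1)\omega_i\{Y_i-\mu_{A_i}(S_i)\}.
\end{align*}
The three terms are orthogonal. Let $v_j=\var(Z_j)$, $V_{(2)}=\var(Z_2\mid S^{(n)})$ and
\[
V_{(3)}=\var(Z_3\mid S^{(n)},A^{(n)})=n^{-1}\sum_{s,a}n_a(s)\omega_a(s)^2\sigma_a^2(s).
\]

\textbf{Step 1.} We bound moments. By Lemma~\ref{lem:within}(a), the $j$th absolute moment of $k(I_a/q_a-1)$ under $P_{s,k}$ is at most $Ck^{j-3}$ for $j=2,3,4$. Hence $V_{(2)}\le C$, and $\var(V_{(2)})\le C/n$ by Lemma~\ref{lem:sum}. Subtract the i.i.d.\ average $n^{-1}\sum_{i,a}\sigma_a^2(S_i)/\pi_a(S_i)$ from $V_{(3)}$. The same two lemmas then give $\var(V_{(3)})\le C/n$.

Lemma~\ref{lem:within}(a) and (A2) give $v_3\ge1/M$. With $\Omega=n^{-1}\sum_i\omega_i^2$, the same lemma and Minkowski's inequality given $S^{(n)}$ give $E\Omega^2\le C$. Also $E(Z_3^4\mid S^{(n)},A^{(n)})\le C\Omega^2$. The fourth moments of $Z_1$ and $Z_2$ are bounded by direct expansion. Thus, without using (A2),
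\begin{equation}\label{eq:mom}
EZ^4\le C,\qquad E\Omega^2\le C,\qquad E\sum_i|\zeta_i|^3\le Cn^{-1/2}.
\end{equation}
In particular $1/M\le V_n\le C$.

\textbf{Step 2.} The event $V_{(3)}<v_3/2$ has probability at most $C/n$. Outside it, apply the Berry--Esseen theorem to $Z_3$ given $(S^{(n)},A^{(n)})$, and replace $V_{(3)}$ by $v_3$. Uniformly in $x$,
\[
P(Z\le x)=E\,\Phi\{(x-Z_1-Z_2)/\sqrt{v_3}\}+O(n^{-1/2}).
\]
The function inside the expectation has three bounded derivatives. Lindeberg's replacement, given $S^{(n)}$, turns $Z_2$ into a normal variable with variance $V_{(2)}$, at cost $O(n^{-1/2})$. Changing this variance to $v_2$ costs $CE|V_{(2)}-v_2|=O(n^{-1/2})$. A last replacement turns $Z_1$ into a normal variable with variance $v_1$. Since $v_1+v_2+v_3=V_n$, the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\textbf{Step 1.} We bound the error of $\hat V$ using Lemma~\ref{lem:risk}. In case (ii), $b_n=0$ and $D^2\le C/\v$, which gives the claim.

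In case (i), $h$ is a linear combination of the functions $\lambda^2J(\lambda)^j$, $1\le j\le k_0$. Since $|\sin w/w|\le e^{|\Im w|}$, Lemma~\ref{lem:cauchy} applies to the $j$th function with $\delta=j/(2k_0)$ and $t=4j^2\ell\le(\log n)/8$. Thus $\sup_k|d^*(k)|\le Cn^{1/8}$, and $D\le Cn^{1/8}$. For $\lambda\ge0$ we have $0\le J(\lambda)\le\min\{1,(\ell\lambda)^{-2}\}$, so
\[
0\le h(\lambda)\le k_0\min(\lambda^2,\ell^{-2})\le k_0\min(\lambda/\ell,\ell^{-2}).
\]
By Poisson approximation,
\[
|b_n|\le\frac Cn\sum_s\big\{h(np(s))+n^{1/8}p(s)\big\}\le C\rho(n,K)+Cn^{-7/8}.
\]
Finally, $n^{1/8}\sqrt{K_*}/n$ is at most $n^{-1/2}$ if $K\le n^{3/4}$. Otherwise it is at most $n^{-1/4}K_*/n\le C\rho(n,K)$.

\textbf{Step 2.} We studentize. Theorem~2.1 of \citet{CS} gives the following. Let $Y_1,\dots,Y_n$ be independent, and let $W=\sum_ig_i(Y_i)$ have centered summands and variance one. Let $\Delta$ be a function of the $Y_i$, and let $Y_i$ be independent of $(\Delta_i,W-g_i(Y_i))$ for each $i$. Then
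\[
\sup_x|P(W+\Delta\le x)-P(W\le x)|\le2\sum_iE|g_i(Y_i)|^3+E|W\Delta|+\sum_iE|g_i(Y_i)(\Delta-\Delta_i)|.
\]
We have $\sqrt{V_n}Z/\hat\sigma=Z+ZH(\hat V)$, where $H$ is a Lipschitz function with $H(V_n)=0$. Condition on $(S^{(n)},A^{(n)})$, and let $\|\cdot\|_j$ be the conditional $L^j$ norm. On the event $V_{(3)}\ge v_3/2$, apply the inequality with $W=Z_3/\sqrt{V_{(3)}}$ and $\Delta=ZH(\hat V)/\sqrt{V_{(3)}}$. Obtain $\Delta_i$, $Z^{[i]}$ and $\hat V^{[i]}$ by replacing $Y_i$ with an independent copy. Then
\[
|\Delta-\Delta_i|\le C|Z-Z^{[i]}|\,|\hat V-V_n|+C|Z^{[i]}|\,|\hat V-\hat V^{[i]}|,\qquad\|\zeta_i\|_4\le C\omega_i/\sqrt n.
\]
The statistic $\hat V$ is a quadratic form in the outcomes, so its Hoeffding decomposition has terms of order at most two. Therefore $\sum_i\|\hat V-\hat V^{[i]}\|_2^2\le4\|\hat V-V_n\|_2^2$. By the H\"older and Cauchy--Schwarz inequalities, the bound above is at most
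\[
C\sum_i\|\zeta_i\|_3^3+C\big(\Omega^{1/2}\|Z\|_4+\Omega\big)\|\hat V-V_n\|_2 .
\]
By \eqref{eq:mom}, its expectation is at most $Cn^{-1/2}+C\{E(\hat V-V_n)^2\}^{1/2}$. Theorem~\ref{thm:clt} and Step~1 complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
The upper bound is Theorem~\ref{thm:upper}. We prove the lower bound.

\textbf{Step 1.} Put all mass on one stratum, and let $Y(0)$ be a fair sign. Let $Y(1)$ be a fair sign with probability $x$ and zero otherwise. Then $V_n$ is affine in $x$, with slope $nE(I_1/n_1)/q_1^2\ge1$. The laws of the data for $x=1/2$ and $x=1/2+c/\sqrt n$ have Kullback--Leibler divergence at most $Cc^2$. Le Cam's two-point method gives a lower bound $cn^{-1/2}$.

Let $\gamma=c_2\min\{\rho(n,K),n^{-1}\sqrt{K_*/\v}\}$, with $c_2$ small. By the bound just proved, we may assume $\gamma\ge n^{-1/2}$ and $\v\le c_0^2/2$. After relabeling the arms, $\v=r_{11}(s,2)$. We use the priors of Section~\ref{sec:prior} in setting (I), with $u=0$ and $v=\pm1$.

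\textbf{Step 2.} We show that $V_n$ concentrates under each prior. Let $g_s(k)=E_{s,k}U(s)^2-k(k-1)\tau(s)^2$ and $G_s(\lambda)=Eg_s(\Poi(\lambda))$. By Lemma~\ref{lem:within}(b), $g_s(k)=k\alpha(s)+e_s(k)$ with $|e_s(k)|\le C\sqrt k$. For $N=\Poi(\lambda)$,
\[
|G_s'(\lambda)|=|\alpha(s)+E\{e_s(N)(N-\lambda)\}/\lambda|\le C,\qquad G_s(0)=0.
\]
The linear part of $g_s$ has the same mean under the binomial and Poisson laws. Cauchy--Schwarz and Poisson approximation therefore give
\[
|Eg_s(n(s))-G_s(np(s))|\le C\sqrt{np(s)}\sqrt{p(s)}.
\]
Since $\sum_s|np(s)-\lambda_s|=|n-\Lambda|$, formula \eqref{eq:V} becomes
\[
V_n=\frac1n\sum_sG_s(\lambda_s)-\tau^2+O\big(n^{-1/2}+|\Lambda/n-1|\big).
\]
Under the prior, the first term is a sum of independent variables with total standard deviation at most $C\eta$. Call its mean $V^{(v)}$. Also $|\tau|\le2$ and $|\tau-n^{-1}\sum_s\lambda_s\tau(s)|\le2|\Lambda/n-1|$, and the last sum has independent centered terms. Hence $E\tau^2\le C\eta$, and
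\begin{equation}\label{eq:conc}
E_v|V_n-V^{(v)}|\le C(n^{-1/2}+\eta).
\end{equation}

\textbf{Step 3.} We separate the two centers. Let $b(k)$ be the mean of $g_s(k)$ for a pure stratum minus its value for a noisy stratum. Then $|b(k)|\le Ck$, and direct calculation gives
\[
b(k)=k^2q_1^{-2}E_{s,k}\{I_1(1-1/n_1)\}-k(k-1).
\]
So $b(0)=b(1)=0$ and $b(2)=2\v/q_1^2-2\le-1$. Lemma~\ref{lem:prior}(c), with $T=1$, gives
\begin{equation}\label{eq:gap}
V^{(1)}-V^{(-1)}=\frac1n\sum_k\frac{b(k)R_k}{k!}=\frac{b(2)\gamma}2+O(\gamma t^2e^{-t/2}).
\end{equation}

\textbf{Step 4.} We bound the total variation distance $\mathrm{TV}$ between the two marginal laws of the data. Condition on $\mathcal G$, whose law does not depend on $v$. In a stratum with at most one treated unit, the outcomes are independent fair signs, whatever its type. For every other stratum $s<K$, reveal the type. Given the types, the law of the outcomes does not depend on $v$.

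By Lemma~\ref{lem:prior}(b), the types are independent, and stratum $s$ is pure with probability $(1+vx_s)/2$, where $x_s=R_{n(s)}/Q_{n(s)}$. The two Bernoulli laws have Hellinger affinity $(1-x_s^2)^{1/2}$. The conditional distance is therefore at most $(\sum x_s^2)^{1/2}$, summed over the revealed strata.

On $\mathcal E$, we have $|x_s|\le Ct^3e^{-t/2}$ if $n(s)\ge3$. If $n(s)=2$, the atom of $\nu$ at one gives $Q_2\ge cK_*$, so $|x_s|\le Cn\gamma/K_*$. The expected number of revealed two-unit strata is at most $\v K_*$. Hence
\begin{equation}\label{eq:tv}
\mathrm{TV}\le P(\mathcal E^c)+C\big(nt^6e^{-t}+\v n^2\gamma^2/K_*\big)^{1/2}\le o(1)+Cc_2.
\end{equation}

\textbf{Step 5.} By \eqref{eq:conc} and the triangle inequality, every estimator satisfies
\begin{equation}\label{eq:lecam}
\sup_PE|\tilde V-V_n|\ge\tfrac12|V^{(1)}-V^{(-1)}|(1-\mathrm{TV})-C(n^{-1/2}+\eta).
\end{equation}
Lemma~\ref{lem:prior}(a) gives $\eta\le Cn^{-1/2}+o(\gamma)$. For small $c_2$, the risk is thus at least $c\gamma-Cn^{-1/2}$. Together with Step~1, this proves the theorem. \qed

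\subsection{Proof of Theorem~\ref{thm:sharp}}
\textbf{Upper bound.} Let $t=\log n-\sqrt{\log n}$ and
\[
h^\sharp(\lambda)=-\frac{\pi}{4t}\,\lambda e^{-\lambda/t}\cos\sqrt{4t\lambda+\pi^2/4}.
\]
Then $h^\sharp(\lambda)=\lambda^2+O(\lambda^3)$ at zero, and $|h^\sharp(\lambda)|\le\pi\lambda/(4t)$ for $\lambda\ge0$. The identity $2(\Im\sqrt z)^2=|z|-\Re z$ shows that $|\Im\sqrt{4tz+\pi^2/4}|\le2\sqrt t\,|\Im\sqrt z|$. Lemma~\ref{lem:cauchy} with $\delta=1/t$ gives a sequence $d^\sharp$ with
\[
E\,d^\sharp(\Poi(\lambda))=h^\sharp(\lambda),\qquad \sup_k|d^\sharp(k)|\le Ct^{5/2}e^{t/2}=o(\sqrt n/\log n).
\]
Its first three values are $0,0,2$. For this design, $r_{01}(s,k)=1$ for $k\ge2$ and $r_{aa}(s,k)\ge1/2$ for $k\ge3$.

In \eqref{eq:Vhat}, use $d^\sharp$ in the terms with $a=b$ and zero in the other terms. Then subtract $n^{-1}\sum_sd^\sharp(n(s))$. By Lemmas~\ref{lem:sum} and~\ref{lem:risk}, the resulting estimator differs from $V_n$ by
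\[
\frac1n\sum_s\{\mu_0(s)^2+\mu_1(s)^2-1\}E\,d^\sharp(n(s)),
\]
plus an error of $L^2$ norm $o(1/\log n)$. The factor in braces lies in $[-1,1]$. By Poisson approximation, the display is at most $\pi/(4t)+2n^{-1}\sup_k|d^\sharp(k)|$ in absolute value.

\textbf{Lower bound.} Use setting (II) of Section~\ref{sec:prior}, and repeat Steps 2--5 of the previous proof. After averaging over the signs, $E_{s,k}U(s)^2$ is the same for both types when $k\le2$. The mean of $\tau(s)^2$ is $2$ for pure strata and $0$ for noisy strata. Thus $b(0)=b(1)=0$ and $b(2)=-4$, and \eqref{eq:gap} gives a gap of $2\gamma\{1+o(1)\}$.

A stratum with at most two units has at most one in each arm, and so has independent fair signs as outcomes. Hence \eqref{eq:tv} holds with $\v=0$. Its right side tends to zero because $nt^6e^{-t}=t^6e^{-\sqrt{\log n}}$. Finally $\eta=o(\gamma)$, so \eqref{eq:lecam} gives the lower bound $\gamma\{1-o(1)\}=\{\pi+o(1)\}/(4\log n)$. \qed

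\subsection{Proof of Theorem~\ref{thm:lower}}
The idea is to differentiate the law of the studentized error along two directions of the prior. The direction $v$ is invisible in the data but changes the error. The direction $u$ moves the treatment effect, and we use it to cancel the first-order part of that change. What remains is a second-order term of definite sign.

Use setting (I) of Section~\ref{sec:prior} with $\gamma=c_1\rho(n,K)$, and let $(v,u)\in[0,1]\times[-u_0,u_0]$. The constant $u_0$ is chosen below and depends only on $B$. For $C_B$ large, $\gamma\sqrt n\ge\max(1,16u_0)$, so all these priors are well defined. Write $\Delta=\Delta_{n,K}(\tilde\tau,\tilde\sigma)$. We may assume $\Delta\le\gamma$. All error terms below are uniform in $(v,u)$, in the design and in the procedure.

\textbf{Step 1.} We linearize the target. Here $\tau=\sum_s\lambda_s\mu_s/\Lambda$. Put $\zeta=n^{-1/2}\sum_s\lambda_s\mu_s$. By \eqref{eq:phi} and Lemma~\ref{lem:prior}(a),
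\[
|E\zeta|\le\frac{u_0}{n\gamma}\int\lambda^2d|\varphi|\le Cu_0t,\qquad\var(\zeta)\le n\eta^2\le Ct.
\]
Since $\Lambda\ge n/2$, we have $|\sqrt n\tau-\zeta|\le2|\zeta||\Lambda/n-1|$. Hence
\begin{equation}\label{eq:lin}
E|\sqrt n\tau-\zeta|=O(t\eta)=O\big(t\sqrt{K_*}/n+t^2\sqrt{\gamma/n}\big)=o(\gamma).
\end{equation}
The last step uses $\gamma\ge c_1K_*/(n\log^2n)$, $K_*\ge\sqrt n$ and $n\gamma\ge\sqrt n$.

Fix a smooth compactly supported $\psi_0$ that equals $x^2/2$ on $[-1,1]$, and let $\psi(x)=r^2\psi_0(x/r)$. Then $\psi''=1$ on $[-r,r]$, and $\|\psi''\|_\infty$ does not depend on $r$. Put
\[
\tilde Z=(\sqrt n\tilde\tau-\zeta)/\tilde\sigma,\qquad F=\psi(\tilde Z).
\]
Primes on $F$ denote derivatives in $\zeta$ with the data fixed. The first three are bounded by constants depending on $B$ and $r$. Define
\[
\mathsf A(v,u)=E_{v,u}(F1_{\mathcal E}),\qquad\mathsf B(v,u)=E_{v,u}(F'1_{\mathcal E}).
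\]
The definition of $\Delta$, \eqref{eq:lin} and $P(\mathcal E^c)=o(\gamma)$ give
\begin{equation}\label{eq:pivot}
\Big|\mathsf A(v,u)-\int\psi\,d\Phi\Big|\le\Delta\int|\psi'|+o(\gamma).
\end{equation}

\textbf{Step 2.} We differentiate. Condition on $\mathcal G$, on the event $\mathcal E$. The strata are then independent, and the conditional law of each is affine in $(v,u)$. Fix $s<K$ with $n(s)=k$, and average $F$ over everything outside stratum $s$ and over the control outcomes. Set the contribution $\lambda_s\mu_s/\sqrt n$ to $\zeta$ equal to $z$. Denote the result by $f_+(z)$, $f_-(z)$ or $f_0(z)$, according as the treated outcomes in stratum $s$ are all $1$, all $-1$, or independent fair signs. Put $\chi_s(z)=f_+(z)+f_-(-z)$.

With $z=\lambda/\sqrt n$, formula \eqref{eq:Pi} and Lemma~\ref{lem:prior}(b) show that stratum $s$ contributes
\begin{align*}
\frac1{4Q_k}\int\{\chi_s(z)-2f_0(0)\}\lambda^ke^{-T\lambda}d\varphi&\quad\text{to }\ \partial_vE(F\mid\mathcal G),\\
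\frac1{2\gamma Q_k}\int z\chi_s'(z)\lambda^ke^{-T\lambda}d\varphi&\quad\text{to }\ \partial_uE(F'\mid\mathcal G).
\end{align*}
Taylor's formula gives $\chi_s(z)-z\chi_s'(z)=\chi_s(0)-z^2\chi_s''(0)/2+O(z^3)$, with no linear term. The contribution of stratum $s$ to $\partial_vE(F\mid\mathcal G)-(\gamma/2)\partial_uE(F'\mid\mathcal G)$ is therefore
\begin{equation}\label{eq:three}
\frac{\{\chi_s(0)-2f_0(0)\}R_k}{4Q_k}-\frac{\chi_s''(0)R_{k+2}}{8nQ_k}+O\Big(\frac{\int\lambda^{k+3}e^{-T\lambda}d|\varphi|}{n^{3/2}Q_k}\Big).
\end{equation}

\textbf{Step 3.} We sum \eqref{eq:three} over $s<K$. If $n_1(s)\le1$, then $f_0=(f_++f_-)/2$ and the first term vanishes. By the assumption on the design, this covers all $k\le2$. It is the only use of exact balance.

Recall that $e^{-t/2}=n^{-5}$. By Lemma~\ref{lem:prior}(c), the first terms with $k\ge3$ and the second terms with $k\ge1$ total $O(t^3n^{-4})$. The ratio in the third term is $n^{-3/2}E\{\lambda_s^3(d|\varphi|/d\nu)(\lambda_s)\mid\mathcal G\}$. The third terms thus have total expectation
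\[
O\Big(n^{-3/2}\int\lambda^3d|\varphi|\Big)=O(\gamma t^2n^{-1/2})=o(\gamma).
\]

Only the second terms for empty strata remain. For these, $f_+=f_-=f_0$, and
\[
\chi_s''(0)=2E(F''\mid\mathcal G)+O(n^{-1/2}Q_1/Q_0).
\]
The atom of $\nu$ at zero gives $(K-1)/2\le Q_0\le K-1$, and $Q_1\le C(K-1)$. Let $w=\#\{s<K:n(s)=0\}/Q_0\in[0,2]$. Since $R_2=n\gamma\{1+o(1)\}$, we obtain
\begin{equation}\label{eq:pde}
\partial_v\mathsf A-\frac\gamma2\partial_u\mathsf B=-\frac\gamma4E_{v,u}\big\{1_{\mathcal E}\,w\,\psi''(\tilde Z)/\tilde\sigma^2\big\}+o(\gamma).
\end{equation}
Differentiation under the expectation is justified because the law of $\mathcal G$ is free of $(v,u)$, and the conditional expectations are bounded polynomials in $(v,u)$ of degree less than $K$.

\textbf{Step 4.} We integrate. The number of strata with $\lambda_s=0$ is binomial with $K-1$ trials and success probability at least $1/2$. Hence $P(w\ge1/4)\to1$. By $\Delta\le\gamma$ and \eqref{eq:lin}, $P(|\tilde Z|>r)\le2\Phi(1-r)+o(1)$. The expectation in \eqref{eq:pde} is at least
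\[
\frac1{4B^2}P(\mathcal E,\ w\ge1/4,\ |\tilde Z|\le r)-2B^2\|\psi_0''\|_\infty P(|\tilde Z|>r).
\]
Choose $r$, depending only on $B$, so that this exceeds $1/(8B^2)$ for large $n$. Then the left side of \eqref{eq:pde} is at most $-\gamma/(64B^2)$. Average over $[0,1]\times[-u_0,u_0]$ and use $|\mathsf B|\le B\|\psi'\|_\infty$:
\[
\frac1{2u_0}\int_{-u_0}^{u_0}\{\mathsf A(1,u)-\mathsf A(0,u)\}\,du\le-\frac{\gamma}{64B^2}+\frac{\gamma B\|\psi'\|_\infty}{2u_0}.
\]
With $u_0=64B^3\|\psi'\|_\infty$, the right side is $-\gamma/(128B^2)$. By \eqref{eq:pivot}, the left side is at least $-2\Delta\int|\psi'|-o(\gamma)$. Hence $\Delta\ge c_B\rho(n,K)$. \qed

\subsection{Proof of Proposition~\ref{prop:adj}}
The difference $\hat V(\beta)-V_n(\beta)$ is a quadratic polynomial in $\beta$. It tends to zero in probability at each $\beta$ by Step~1 of the proof of Theorem~\ref{thm:upper}, which does not use (A2). Hence it does so uniformly on $\mathcal B$. This proves the second claim.

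Let $\hat\tau_X$ be $\hat\tau$ computed from $X_i$. It has mean zero, and $\hat\tau(\beta)=\hat\tau-\hat\tau_X^\T\beta$. Put $\Sigma=n\,\var(\hat\tau_X)$, and let $\beta_n$ minimize $V_n(\beta)$ on $\mathcal B$. The first-order condition at $\beta_n$ gives
\[
(\hat\beta-\beta_n)^\T\Sigma(\hat\beta-\beta_n)\le V_n(\hat\beta)-V_n(\beta_n)=o_P(1).
\]
We can write $\sqrt n\hat\tau_X=\Sigma^{1/2}\xi$ with $E\|\xi\|^2$ bounded, even if $\Sigma$ is singular. Therefore $\sqrt n\{\hat\tau(\hat\beta)-\hat\tau(\beta_n)\}=o_P(1)$. Apply Theorem~\ref{thm:clt} to $\hat\tau(\beta_n)$. \qed

\section{Auxiliary Results}

\subsection{Sums over strata}
In this subsection we assume (A1) and (B1)--(B3). Put $\alpha(s)=\tau(s)^2+\sum_a\sigma_a^2(s)/\pi_a(s)$ and, when $n(s)=k$,
\[
\xi(s)=U(s)^2-k(k-1)1\{k\ge k_0\}\sum_{a,b}(-1)^{a+b}I_{ab}\hat\mu_{ab}/r_{ab}.
\]

\begin{lemma}\label{lem:within}
For all $k\ge1$:

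(a) $1-q_a\le Ck^{-3}$, \ $E_{s,k}n_a\omega_a^2\ge k$, \ $E_{s,k}n_a\omega_a^3\le Ck$ \ and \ $E_{s,k}(n_a\omega_a^2-k/\pi_a)^2\le Ck$.

(b) $E_{s,k}\{\xi(s)-k\alpha(s)\}^2\le Ck$ \ and \ $|E_{s,k}U(s)^2-k(k-1)\tau(s)^2-k\alpha(s)|\le C\sqrt k$.
\end{lemma}
\begin{proof}
The lower bound in (a) follows from $E_{s,k}(I_a/n_a)\ge q_a/k$. The other claims are immediate for $k<k_0$, so let $k\ge k_0$. Let $\mathcal H$ be the event $\min_an_a\ge c_0k/2$. By \eqref{eq:bad}, $P_{s,k}(\mathcal H^c)$, $1-q_a$ and $1-r_{ab}$ are all $O(k^{-3})$.

Given the counts, $n_a\omega_a^3$ is $O(k^3)$, and the two squares in the statement have mean $O(k^4)$. The event $\mathcal H^c$ therefore contributes $O(k)$. On $\mathcal H$, we have $\omega_a\le C$, and replacing $q_a$ and $r_{ab}$ by one changes $n_a\omega_a^2$ and $\xi(s)$ by $O(1/k)$ in $L^2$. After this replacement,
\[
n_a\omega_a^2=k^2/n_a,\qquad\xi(s)=k(\hat\mu_1-\hat\mu_0)^2+k(k-1)\sum_a\hat\sigma_a^2/n_a.
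\]
On $\mathcal H$, $|k^2/n_a-k/\pi_a|\le C|n_a-k\pi_a|$, which is $O(\sqrt k)$ in $L^2$. By (A1), $(\hat\mu_1-\hat\mu_0)^2-\tau(s)^2$ and $\hat\sigma_a^2-\sigma_a^2$ are $O(k^{-1/2})$ in $L^2$ on $\mathcal H$. This proves (a) and the first part of (b). The second part follows because $E_{s,k}\xi(s)=E_{s,k}U(s)^2-k(k-1)\tau(s)^2$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let the variables $\xi_s$ be independent given $S^{(n)}$. Suppose that the conditional law of $\xi_s$ depends only on $s$ and $n(s)$, and that $\xi_s=0$ when $n(s)=0$. If $E_{s,k}\xi_s^2\le Lk$ for all $s,k$, then $\var(\sum_s\xi_s)\le CLn$. If $E_{s,k}\xi_s^2\le L$ for all $s,k$, then $\var(\sum_s\xi_s)\le CLK_*$.
\end{lemma}
\begin{proof}
Both $n(s)$ and $\Poi(np(s))$ have mean $np(s)$, and are positive with probability at most $\min\{1,np(s)\}$. So $\sum_sE\xi_s^2$ obeys the stated bound under either law. This controls the mean conditional variance.

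It remains to treat $\sum_sf_s(n(s))$, where $f_s(k)=E_{s,k}\xi_s$. Split the labels into a maximal initial segment of probability at most $1/2$, the next label, and the rest. The single label contributes variance at most $E\xi_s^2$. Each of the other two groups has probability $p\le1/2$. The law of its counts $(k_s)$ has density
\[
\frac{P\{\Poi(n(1-p))=n-\sum k_s\}}{P\{\Poi(n)=n\}}\le C
\]
with respect to independent $\Poi(np(s))$ counts. Centering at the Poisson mean, the variance of the group sum is at most $C\sum_sEf_s(\Poi(np(s)))^2$.
\end{proof}

\begin{lemma}\label{lem:risk}
In \eqref{eq:Vhat}, allow a separate sequence $d_{ab}$ for each pair $(a,b)$, with $d_{ab}(k)=k(k-1)$ whenever $r_{ab}(s,k)=0$. Put $e_{ab}(k)=k(k-1)1\{k<k_0\}-d_{ab}(k)$ and, with $0/0=0$,
\[
D^2=\sup_{a,b,s,k}\frac{e_{ab}(k)^2}{r_{ab}(s,k)},\qquad b_n=\frac1n\sum_{s,a,b}(-1)^{a+b}\mu_a(s)\mu_b(s)E\,d_{ab}(n(s)).
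\]
Then $E(\hat V-V_n-b_n)^2\le C(1/n+D^2K_*/n^2)$.
\end{lemma}
\begin{proof}
We have
\[
\hat V=\frac1n\sum_s\xi(s)-\frac1n\sum_{s,a,b}(-1)^{a+b}e_{ab}(n(s))\frac{I_{ab}\hat\mu_{ab}}{r_{ab}}-\hat\tau^2.
\]
By \eqref{eq:V}, the first two terms together have mean $V_n+\tau^2+b_n$. The first has variance $O(1/n)$: subtract the i.i.d.\ average $n^{-1}\sum_i\alpha(S_i)$ and apply Lemmas~\ref{lem:within}(b) and~\ref{lem:sum}. Since $E_{s,k}(I_{ab}\hat\mu_{ab})^2\le Cr_{ab}$, the second has variance at most $CD^2K_*/n^2$, again by Lemma~\ref{lem:sum}. Finally, $E(\hat\tau^2-\tau^2)^2\le C/n$ by \eqref{eq:mom}.
\end{proof}

\subsection{Poisson extrapolation}
\begin{lemma}\label{lem:cauchy}
Let $t>0$ and $0<\delta\le1/2$. Let $g$ be entire, with $|g(z)|\le(1+|z|)^2\exp(2\sqrt t\,|\Im\sqrt z|)$. Let $d(k)$ be the $k$th derivative of $e^{(1-\delta)z}g(z)$ at zero. Then
\[
E\,d(\Poi(\lambda))=e^{-\delta\lambda}g(\lambda),\qquad\sup_k|d(k)|\le C\delta^{-5/2}\exp\{t/(2-2\delta)\}.
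\]
\end{lemma}
\begin{proof}
The identity is Taylor's formula. For $k\ge1$, use Cauchy's estimate on the circle $|z|=k/(1-\delta)$. With $y=|\Im\sqrt z|$, we have $\Re z=|z|-2y^2$, so
\begin{align*}
|d(k)|&\le k!\,(1-\delta)^kk^{-k}e^k(1+2k)^2\max_y\exp\{2\sqrt t\,y-2(1-\delta)y^2\}\\
&\le Ck^{5/2}(1-\delta)^k\exp\{t/(2-2\delta)\}.
\end{align*}
Maximize over $k$, and note that $|d(0)|\le1$.
\end{proof}

The next lemma is an approximate version of the interpolation formulas behind Bernstein's inequality \citep[Chapter~11]{Boas}. For $j\ge1$, put
\[
x_j=\frac{\pi^2(j^2-1/4)}{4t},\qquad w_j=\frac4{\pi^2}\,\frac{j^2}{(j^2-1/4)^2}.
\]
The $w_j$ sum to one. This follows by expanding $\{(j-1/2)^{-1}+(j+1/2)^{-1}\}^2$ and using $\sum_j(j-1/2)^{-2}=\pi^2/2$ and $\sum_j(j^2-1/4)^{-1}=2$.

\begin{lemma}\label{lem:interp}
Let $t\ge10$, $1\le\theta\le2$ and $k\ge2$, and put $f(z)=z^{k-1}e^{-\theta z}$. Then
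\[
\Big|\frac{4t}\pi\sum_{j\ge1}(-1)^{j+1}w_jf(x_j)-1\{k=2\}\Big|\le Ck!\,\theta^{-k}e^{-t/(2\theta)}.
\]
\end{lemma}
\begin{proof}
Let $w=\sqrt{4tz+\pi^2/4}$ and $\mathsf S(z)=\sin w/w$. This function is entire, its zeros are the $x_j$, and $\mathsf S(0)=2/\pi$. Also $\mathsf S'(x_j)=(-1)^j2t/(j\pi)^2$. Hence $f(z)/\{z^2\mathsf S(z)\}$ has residue $(\pi/2)1\{k=2\}$ at zero and residue $2t(-1)^jw_jf(x_j)$ at $x_j$.

Integrate this function along the parabola $z=(x+iy)^2$, $x\in\mathbb R$, with $y=\sqrt t/(2\theta)$. The parabola surrounds all the poles. It can be closed by the arcs $z=(x+iy')^2$, $|y'|\le y$, with $2\sqrt t\,x=(j+1/2)\pi$. On these arcs $|\sin w|\ge1/2$ for large $j$, and $f$ decays like a Gaussian in $j$. The integral therefore equals $2\pi i$ times the sum of the residues, up to orientation.

On the parabola,
\[
2(\Im w)^2=|w^2|-\Re\,w^2\ge8ty^2-\pi^2/2,
\]
so $|\Im w|\ge t/\theta-\pi/2$. Thus $|\mathsf S(z)|\ge ce^{t/\theta}/\sqrt{t|z|}$. Moreover,
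\[
|f(z)|=|z|^{k-1}e^{-\theta|z|}e^{2\theta y^2}\le|z|^{-1}k!\,\theta^{-k}e^{t/(2\theta)}.
\]
Since $|dz|=2|z|^{1/2}dx$, the integral has modulus at most
\[
Ck!\,\theta^{-k}e^{-t/(2\theta)}\sqrt t\int(x^2+y^2)^{-2}dx\le Ck!\,\theta^{-k}e^{-t/(2\theta)}.\qedhere
\]
\end{proof}

\subsection{The least favorable priors}\label{sec:prior}
We use two settings of the parameters $t$, $\kappa$ and $\gamma$. In both, $m=4t\gamma/\pi$.
\begin{enumerate}
\item[(I)] $t=10\log n$, $\kappa=1/8$ and $n^{-1/2}\le\gamma\le c_1\rho(n,K)$, where $c_1$ is a small absolute constant.
\item[(II)] $t=\log n+\sqrt{\log n}$, $\kappa=0$, $m=1-2/t$ and $K\ge n\log n$.
\end{enumerate}
In both settings $m\le1$ and $n\gamma\le K_*$ for large $n$. Let $\delta_x$ be the unit mass at $x$. Define a signed measure and a positive measure on $[0,\infty)$ by
\begin{align*}
\varphi&=nm\sum_{j\ge1}(-1)^{j+1}\frac{w_j}{x_j}e^{-x_j/t}\delta_{x_j},\\
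\nu&=(1+\kappa\lambda)|\varphi|+\kappa K_*\delta_1+K_*t^{-3}e^{-\lambda/t}d\lambda+\nu_0\delta_0,
\end{align*}
where $\nu_0$ makes the total mass of $\nu$ equal to $K-1$. We have $1/x_1\le0.55t$, $w_jx_j\le4/(3t)$ and $x_j/t\ge j^2/t^2$. These give
\begin{equation}\label{eq:phi}
\int d|\varphi|\le0.55nmt,\quad\int\lambda\,d|\varphi|\le nm,\quad\int\lambda^2d|\varphi|\le2nm,\quad\int\lambda^3d|\varphi|\le Cnmt.
\end{equation}
Put $\lambda_K=n-\int\lambda\,d\nu$. In setting (I), $nmt\le Cc_1K$, $m\le Cc_1$ and $K\ge\sqrt n$. So for small $c_1$ and large $n$, we have $\nu_0\ge(K-1)/2$ and $\lambda_K\ge n/2$. In setting (II), $\nu_0\ge0$ and $\lambda_K\ge n/t$ for large $n$.

For $s<K$, draw $(\lambda_s,\mu_s)\in[0,\infty)\times\{-1,0,1\}$ independently from $\Pi_{v,u}/(K-1)$, where
\begin{equation}\label{eq:Pi}
\Pi_{v,u}(d\lambda,\{0\})=\frac{\nu-v\varphi}2,\qquad\Pi_{v,u}(d\lambda,\{\pm1\})=\frac{\nu+v\varphi}4\pm\frac{u\lambda\varphi}{2\gamma\sqrt n}.
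\end{equation}
These measures are nonnegative if $|v|\le1$ and $|u|\le\kappa\gamma\sqrt n/2$. Put $\mu_K=0$, $\Lambda=\sum_{s\le K}\lambda_s$ and $p(s)=\lambda_s/\Lambda$. Call a stratum \emph{pure} if $\mu_s=\pm1$ and \emph{noisy} if $\mu_s=0$.

All outcomes take the values $\pm1$, and $\mu_1(s)=\mu_s$. In setting (I), $Y(0)$ is an independent fair sign, so every law produced lies in $\mathcal P_K$. In setting (II), $\mu_0(s)$ is $\mu_s$ times an independent fair sign drawn once for each stratum.

Given all the parameters, let $T$ be independent of the data and have the gamma distribution with shape $n$ and rate $\Lambda$. Define
\begin{gather*}
\mathcal G=\sigma(T,S^{(n)},A^{(n)}),\qquad\mathcal E=\{|T-1|\le1/t\},\qquad\eta^2=n^{-2}\int\lambda^2d\nu,\\
Q_k=\int\lambda^ke^{-T\lambda}d\nu,\qquad R_k=\int\lambda^ke^{-T\lambda}d\varphi,\qquad\theta=T+1/t.
\end{gather*}

\begin{lemma}\label{lem:prior}
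Under (B1), in either setting and for large $n$:

(a) $E(\Lambda/n-1)^2\le\eta^2\le C(K_*+n\gamma t^2)/n^2\le Ct/n$, and $P(\mathcal E^c)\le Ct^3/n$.

(b) The law of $(T,S^{(n)},A^{(n)})$ does not depend on $(v,u)$. Given $\mathcal G$, the pairs $(\lambda_s,\mu_s)$, $s<K$, are independent, with laws $\lambda^{n(s)}e^{-T\lambda}\Pi_{v,u}(d\lambda,d\mu)/Q_{n(s)}$.

(c) On $\mathcal E$, $|R_k-n\gamma1\{k=2\}|\le Cn\gamma\,k!\,\theta^{-k}e^{-t/2}$ for $k\ge2$. Moreover,
\[
\frac{|R_k|}{Q_k}\le Ct^3e^{-t/2}\quad(k\ge3),\qquad\frac{|R_{k+2}|}{Q_k}\le Ck^2t^3e^{-t/2}\quad(k\ge1).
\]
\end{lemma}
\begin{proof}
(a) We have $E\Lambda=n$ and $\var(\Lambda)\le\int\lambda^2d\nu$, which is bounded by \eqref{eq:phi}. The variable $\Lambda T$ is gamma with shape $n$ and rate one. The event $\mathcal E$ holds if $\Lambda T/n$ and $\Lambda/n$ are both within $1/(3t)$ of one. Apply Chebyshev's inequality.

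(b) The $\lambda$-marginal of $\Pi_{v,u}$ is $\nu$, which gives the first claim. Given the parameters, $(T,S^{(n)})$ has density
\[
\frac{T^{n-1}}{(n-1)!}\prod_s\lambda_s^{n(s)}e^{-T\lambda_s}.
\]
By (B1), the law of $A^{(n)}$ given $S^{(n)}$ does not involve the parameters. Apply Bayes' formula.

(c) On $\mathcal E$ we have $1\le\theta\le1+2/t$, so $e^{-t/(2\theta)}\le e^{1-t/2}$. By the definition of $\varphi$,
\[
R_k=n\gamma\,\frac{4t}\pi\sum_j(-1)^{j+1}w_jx_j^{k-1}e^{-\theta x_j},
\]
and Lemma~\ref{lem:interp} gives the first bound. The continuous part of $\nu$ gives $Q_k\ge K_*t^{-3}k!\,\theta^{-k-1}$. The other two bounds follow because $n\gamma\le K_*$.
\end{proof}

\end{document}
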